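# A Fourth-Root Law for Sequential Monte Carlo with Finite-Window Proposals in Finite Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately sequential Monte Carlo (SMC) can sample a posterior trajectory when only its proposals may be changed. We consider uniformly positive finite hidden Markov models, with filtering targets and multinomial resampling at every step. Proposals may depend on all observations. We construct a Markov proposal whose output, with $K$ particles and $T$ steps, is within Kullback–Leibler divergence $O(T/K^4)$ of the posterior. We then give one time-inhomogeneous model, with at most two states, in which this rate is optimal. For every fixed $m$, all large $T$ and all $K\ge2$, each proposal that reads only the last $m$ latent states has divergence $\Omega(T/K^4)$. In the same model, the proposals of this class that maximize the SMC or importance weighted evidence lower bound have divergence $\Omega(T/K^2)$. For fixed $T$ we also find the optimal coefficient of $K^{-4}$.

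## 1 Introduction

We start from auto-encoding sequential Monte Carlo (Le et al., 2018), which learns proposals by maximizing an evidence lower bound (ELBO) built from the SMC likelihood estimator. Maddison et al. (2017) and Naesseth et al. (2018) developed the same objective. Proposition 2 of Le et al. shows that, with at least two particles, the bound can be tight only if the intermediate targets are marginals of the posterior. They also remark that most models have no proposals under which SMC samples the posterior exactly. This leaves open how close a proposal can come, and whether an ELBO finds the one that comes closest.

Earlier analyses of the sampling error treat the proposal as given. Naesseth et al. (2018) bound the Kullback–Leibler (KL) divergence by $O(1/K)$ and handle long sequences with $K\propto T$. Huggins and Roy (2019) give further divergence bounds. Del Moral et al. (2007, 2014) expand the bias in powers of $1/K$. Golowich et al. (2026) give an instance, with a fixed proposal, that needs $\Omega(\sqrt T)$ particles. Twisting methods (Guarniero et al., 2017; Lawson et al., 2022) change the targets, which we keep fixed.

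We optimize the sampling error over proposals that read a bounded window of past latent states, in uniformly positive finite hidden Markov models. The worst-case optimal KL divergence has order $T/K^4$. Thus, among $K\ge2$, order $T^{1/4}$ particles are sufficient and in the worst case necessary for a fixed accuracy. The proposal that attains this rate deliberately differs from the posterior, so that its importance sampling bias cancels the resampling bias. Both ELBOs instead select the posterior as $K$ grows, and their maximizers can need $\Omega(\sqrt T)$ particles.

## 2 Background

### 2.1 Hidden Markov Models

A hidden Markov model (HMM) has latent states $x_t$ in finite sets $\mathcal X_t$, transitions $f_t(x_t\mid x_{t-1})$ and likelihoods $g_t(y_t\mid x_t)>0$. Here $x_0$ is a fixed dummy state. We fix the observations and call the model **$\varepsilon$-regular** if
$$f_t\ge\varepsilon,\qquad g_t(y_t\mid x)\ge\varepsilon\, g_t(y_t\mid x')\quad\text{for all }t,x,x'.$$
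It is *regular* if this holds for some $\varepsilon>0$.

Write $Z=p(y_{1:T})$, $\pi_t=p(x_{1:t}\mid y_{1:t})$ and $\pi=\pi_T$. The posterior $\pi$ is a Markov chain, whose kernels we call $P_t$. The ratio
$$h_t(x_t)=\pi(x_{1:t})/\pi_t(x_{1:t})$$
depends only on $x_t$, and $h_0=h_T=1$. The condition of Le et al. on the targets is that $h_t\equiv1$ for all $t$.

Under regularity, $p(y_{t+1:T}\mid x_t)$ varies with $x_t$ by a factor of at most $1/\varepsilon$. Hence
$$\varepsilon\le h_t\le1/\varepsilon,\qquad P_t\ge\varepsilon^3. \tag{1}$$

### 2.2 Sequential Monte Carlo

At time $t$, SMC draws $K$ parents independently according to the previous weights. It extends each using a proposal $q_t(x_t\mid x_{1:t-1})$ and assigns the weight $w_t=f_tg_t/q_t$. The likelihood estimate is $\hat Z=\prod_t\frac1K\sum_kw_t^k$.

Let $r=r_{K,q}$ be the law of one trajectory drawn according to the final weights. Its total variation distance $\mathrm{TV}(r,\pi)$ is the largest bias of the weighted particle average over test functions with values in $[0,1]$.

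We use a known formula for $r$ (Andrieu et al., 2010; Naesseth et al., 2018, Proposition 1). For a path $x$ with $q(x)>0$,
$$R(x):=r(x)/\pi(x)=\mathbb E_x[Z/\hat Z]. \tag{2}$$
Under $\mathbb E_x$, one particle is *frozen* at $x_{1:t}$ at each time $t$. The other $K-1$ are *free*: they are drawn as usual and may choose the frozen particle as a parent.

For $m\ge1$, let $\mathcal Q_m$ be the set of proposals for which $q_t$ depends on the latent past only through $x_{t-m:t-1}$. They may depend arbitrarily on $t$, $T$, $K$ and $y_{1:T}$, and may have zeros. Let $\mathcal A_m$ be the linear space of functions $\sum_ta_t(x_{t-m:t})$. Indices below $1$ are dropped.

### 2.3 Evidence Lower Bounds

The SMC bound is $\mathrm{ELBO}_{\rm SMC}=\mathbb E\log\hat Z$. We write $\mathrm{gap}_K(q)=\log Z-\mathrm{ELBO}_{\rm SMC}$. The importance weighted bound $\mathrm{ELBO}_{\rm IS}$ uses independent trajectories without resampling. For any number of trajectories its unique maximizer is $q=P$ (Le et al., 2018, Proposition 1).

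## 3 The Fourth-Root Law

Proofs for this section are in Appendices A and B.

### 3.1 Balanced Proposals

For a positive proposal and $s\le t$, define
$$u_{s,t}=\frac{\pi_t(x_{1:s})}{\pi_{s-1}(x_{1:s-1})\,q_s(x_s\mid x_{1:s-1})},\qquad u_t=u_{t,T}=\frac{h_{t-1}P_t}{q_t},$$
$$U=\sum_tu_t,\qquad B=\sum_{s<t}u_{s,t-1}\,u_t .$$
The next claim is an expansion of the kind developed by Del Moral et al. (2014), arranged to show which terms are local in time. Its second part is the usual asymptotic variance formula (Del Moral, 2004).

**Claim 1.** *Fix a regular HMM and $T$, and let $\kappa=1/(K-1)$. Uniformly on compact sets of positive proposals,*
$$\log R=c-\kappa U-\kappa^2\big(B-\tfrac12U^2+a\big)+O(\kappa^3), \tag{3}$$
$$\mathrm{gap}_K(q)=(\mathbb E_\pi U-T)/(2K)+o(1/K). \tag{4}$$
*Here $c$ does not depend on the path. The function $a$ is continuous in $q$, and $a\in\mathcal A_m$ whenever $q\in\mathcal Q_m$.*

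By (4), the ELBO asks for $U$ to have a small mean. By (3), accurate sampling asks for $U$ to be constant.

**Definition 1.** Set $V_T=0$. For $t=T,\dots,1$, let $V_{t-1}(x)$ be the unique number larger than $\max V_t$ for which
$$q^*_t(x'\mid x)=\frac{h_{t-1}(x)\,P_t(x,x')}{V_{t-1}(x)-V_t(x')} \tag{5}$$
sums to one over $x'$. We call $q^*$ the **balanced proposal**.

The root exists and is unique because the sum decreases continuously from $\infty$ to $0$. The proposal $q^*$ is Markov and does not depend on $K$.

**Claim 2.** *In a regular HMM, $q^*$ is the only positive proposal, of any window, for which $U$ is constant. The constant is $V_0$.*

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C$ such that, in every $\varepsilon$-regular HMM and for all $T,K\ge1$, the balanced proposal satisfies*
$$\mathrm{KL}(r\|\pi)+\mathrm{KL}(\pi\|r)\le CT/K^4,\qquad \mathrm{gap}_K(q^*)\le CT/K.$$

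This does not follow from Claim 1, whose remainder depends on $T$. The proof instead bounds the effect of each single state on $\log R$, uniformly in the horizon.

### 3.2 Lower Bounds

A lower bound must allow proposals that degenerate as $K$ grows, where (3) fails. The next claim shows that these do not help.

**Claim 3.** *Fix a regular HMM, $T$ and $M<\infty$. There is $c>0$ such that, for all large $K$, every proposal with $\mathrm{TV}(r,\pi)\le M/K$ or $\mathrm{gap}_K(q)\le M/K$ has $q_t\ge c$ for all $t$.*

A proposal in $\mathcal Q_m$ can then cancel exactly those terms of (3) that lie in $\mathcal A_m$. But $B$ couples distant times. An early state of the output path changes the population against which its later states compete, and a finite window does not reveal this change. Let $B^*$ be $B$ evaluated at $q^*$.

**Theorem 2.** *For every regular HMM and all fixed $T$ and $m$,*
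$$\lim_{K\to\infty}K^4\inf_{q\in\mathcal Q_m}\mathrm{KL}(r_{K,q}\|\pi)=\tfrac12\min_{a\in\mathcal A_m}\mathrm{Var}_\pi(B^*-a).$$
*If $T\ge m+3$ and every $\mathcal X_t$ has at least two points, the limit is positive for Lebesgue-almost every choice of positive transitions and likelihood values.*

The next theorem allows $T$ and $K$ to vary together.

**Theorem 3.** *There is a time-inhomogeneous $\frac14$-regular HMM, defined for all $t\ge1$, with binary observations and $|\mathcal X_t|\le2$, that has the following property. For each $m$ there are $c_m,T_m>0$ such that, for all $T\ge T_m$, all $K\ge2$, every observation sequence and every $q\in\mathcal Q_m$,*
$$\mathrm{KL}(r\|\pi)\ge c_mT/K^4,\qquad \mathrm{TV}(r,\pi)\ge1-e^{-c_mT/K^4}.$$

In this model the output becomes singular to the posterior when $2\le K\ll T^{1/4}$, for every proposal with a fixed window. When $K\gg T^{1/4}$, the error of $q^*$ tends to zero. The restriction $K\ge2$ is necessary, since one particle with $q=P$ is exact.

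## 4 Implications for Proposal Learning

Le et al. trace poor proposal learning to noisy gradients, and suggest training the proposal with $\mathrm{ELBO}_{\rm IS}$. The next theorem, proved in Appendix C, identifies a loss that remains under exact optimization of either bound.

**Theorem 4.** *Call $q$* trained *if it maximizes over $\mathcal Q_m$ either $\mathrm{ELBO}_{\rm IS}$ or the $K$-particle $\mathrm{ELBO}_{\rm SMC}$. In parts 1 and 2, fix a regular HMM and $T$, and let $K\to\infty$.*

1. *Trained proposals converge to $P$, and $K^2\,\mathrm{KL}(r\|\pi)\to\frac12\mathrm{Var}_\pi\big(\sum_th_t(x_t)\big)$. This limit is zero if and only if $h_t\equiv1$ for all $t$.*
2. *Proposals of any window with $\mathrm{KL}(r\|\pi)=o(K^{-2})$ converge to $q^*$, and $K\,\mathrm{gap}_K\to(V_0-T)/2$. Unless $h_t\equiv1$ for all $t$, this exceeds the corresponding limit for $P$.*
3. *The constants in Theorem 3 can be chosen so that, under its hypotheses, trained proposals satisfy both of its bounds with $K^2$ in place of $K^4$.*

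So whenever the tightness condition of Le et al. fails, no sequence of proposals has both the optimal leading gap and a KL error of $o(K^{-2})$.

## 5 Example

Let $T=2$, let $\pi_1$ be uniform on two states, and let the second observation move the law of $x_1$ to $(3/4,1/4)$. Then $V_1=h_1=(3/2,1/2)$, and (5) gives
$$V_0=\tfrac{3+\sqrt3}2,\qquad q_1^*=\big(\tfrac{\sqrt3}2,\,1-\tfrac{\sqrt3}2\big)\approx(0.866,\,0.134).$$
The balanced proposal overshoots the posterior, offsetting the pull of resampling towards the filter. Trained proposals have $\mathrm{KL}\sim3/(32K^2)$ and $\mathrm{gap}_K\sim1/(8K)$. The balanced proposal has $\mathrm{KL}=O(K^{-4})$ and the larger gap $\mathrm{gap}_K\sim(\sqrt3-1)/(4K)$.

## 6 Conclusions

For regular finite HMMs and $K\ge2$, the best worst-case KL error available from proposals with a fixed window has order $T/K^4$. Maximizing either ELBO can miss this rate by a factor of order $K^2$.

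The balanced proposal uses exact backward messages, so it is a benchmark for proposal learning and not a practical sampler. We have not treated continuous states or other resampling schemes. Theorems 2 and 3 do not cover recurrent proposals that retain information from the whole latent past.

## A Proofs for Balanced Proposals

Write $\mathbf e_z$ for the point mass at $z$. Let $\eta_t$ be the unweighted empirical measure of the particles at time $t$, and let $\mu_t$ be the law of a free particle given the past. Put $G_t=u_t/h_t=w_t/p(y_t\mid y_{1:t-1})$.

We have $\mu_1(u_1)=1$ and $\mu_t(u_t)=\eta_{t-1}(u_{t-1})/\eta_{t-1}(G_{t-1})$. The latter is a weighted average of $h_{t-1}$, so it lies in $[\varepsilon,1/\varepsilon]$. With or without a frozen particle, telescoping gives
$$\frac{\hat Z}Z=\prod_t\eta_t(G_t)=\prod_tY_t,\qquad Y_t=\frac{\eta_t(u_t)}{\mu_t(u_t)}. \tag{6}$$

### A.1 Proof of Claim 1

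Consider the more general system $\eta_t=\delta_t\mathbf e_{x_{1:t}}+(1-\delta_t)\hat\mu_t$, where $\hat\mu_t$ is the empirical measure of $N$ draws from $\mu_t$. Formula (2) is the case $\delta_t=1/K$, $N=K-1$.

For smooth $\psi$ on a simplex, Taylor's theorem and the multinomial moments give
$$\mathbb E\psi(\hat\mu)=\psi(\mu)+N^{-1}D_1\psi(\mu)+N^{-2}D_2\psi(\mu)+O(N^{-3}),$$
where $D_1,D_2$ are differential operators with polynomial coefficients. Apply this at times $T,\dots,1$. All weights are bounded above and below, so
$$\log R=-\log z_T+N^{-1}\ell_1+N^{-2}\ell_2+O(N^{-3}).$$
Here $z_t$ is the value of $\prod_{s\le t}\eta_s(G_s)$ when every $\hat\mu_s$ is replaced by $\mu_s$, and $\ell_1,\ell_2$ are smooth in $(\delta_{1:T},q)$.

At $\delta_{1:T}=0$ nothing depends on $x$. The terms in $\ell_1,\ell_2$ therefore contribute a constant and $-\kappa^2a+O(\kappa^3)$, where $a=-\sum_t\partial_{\delta_t}\ell_1|_0$. If $q\in\mathcal Q_m$ and only $\delta_t$ is nonzero, the law of the weights depends on $x$ only through $x_{t-m:t}$. Thus $a\in\mathcal A_m$.

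When all $\delta_t$ equal $\delta=1/K$, the measures $z_{t-1}\eta_t$ obey a linear recursion. Unrolling it, as in Andrieu et al. (2018), gives
$$z_t=(1-\delta)^t+\sum_{s\le t}\delta(1-\delta)^{t-s}z_{s-1}u_{s,t}.$$
So $\tilde z_t=z_t/(1-\delta)^t$ satisfies $\tilde z_t=1+\kappa\sum_{s\le t}\tilde z_{s-1}u_{s,t}$. Hence $\tilde z_T=1+\kappa U+\kappa^2B+O(\kappa^3)$, which proves (3).

Without a frozen particle,
$$-\mathbb E[\log Y_t\mid\text{past}]=\frac1{2K}\Big(\frac{\mu_t(u_t^2)}{\mu_t(u_t)^2}-1\Big)+O(K^{-2}).$$
The measure $\mu_t$ converges in probability, uniformly in $q$, to $\pi_{t-1}q_t$. Under this limit $u_t$ has mean $1$ and second moment $\mathbb E_\pi u_t$. Summing over $t$ proves (4). ∎

### A.2 Proof of Claim 2

Under $q^*$ we have $u_t=V_{t-1}(x_{t-1})-V_t(x_t)$, so $U=V_0$. Conversely, if $U$ is constant, then $\tilde V_t=U-\sum_{s\le t}u_s$ is a function of $x_{1:t}$, with $\tilde V_T=0$ and $\tilde V_{t-1}-\tilde V_t=u_t>0$. Normalization of $q_t=h_{t-1}P_t/u_t$ is the equation in Definition 1. Backward induction gives $\tilde V_t=V_t$. ∎

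### A.3 Proof of Theorem 1

Constants here depend only on $\varepsilon$. From (1) and $q^*\le1$ we get $u_t\ge\varepsilon^4$. Normalization in (5) gives $0<V_{t-1}(x)-\max V_t\le1/\varepsilon$. So every $V_t$ has oscillation at most $1/\varepsilon$, and $u_t\le2/\varepsilon$.

Thus $Y_t$ is bounded above and below. Without a frozen particle it has conditional mean $1$ and variance $O(1/K)$, which proves the bound on the gap. Also $|\log R|\le CT$, so it suffices to prove the KL bound for large $K$.

**Step 1: a chain on the simplex.** Record each particle at time $t$ by its last two states $\zeta=(z',z)$. Put
$$S_t=\sum_ku_t(\zeta^k),\qquad \nu_t=S_t^{-1}\sum_ku_t(\zeta^k)\mathbf e_{z^k},\qquad c_t(\nu)=\nu(1/h_{t-1}).$$
Given $\nu_{t-1}=\nu$, the free pairs have law
$$\mu(z',z)=\frac{\nu(z')P_t(z',z)}{c_t(\nu)\,u_t(z',z)},\qquad\text{and}\qquad Y_t=c_t(\nu)S_t/K. \tag{7}$$
These formulas define a chain $(\nu_t)$ and a number $R=\mathbb E\prod_tY_t^{-1}$ for any sequence of frozen pairs, even one that does not form a path. All estimates below are uniform in that sequence.

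The triple $(\nu_t,Y_t,K/S_t)$ is a smooth function of the empirical measure of the pairs. Its value at $\mu$ is $(\nu P_t,1,c_t(\nu))$, and it differs from that value by $O(K^{-1/2})$ in $L^2$. By (1), $P_t$ contracts zero-sum vectors in $\ell^1$ by the factor $\tau=1-\varepsilon^3$.

**Step 2: one-step estimates.** Define $\mathcal L\varphi(\nu)=\mathbb E[Y_t^{-1}\varphi(\nu_t)\mid\nu_{t-1}=\nu]$, and drop the index $t$ from $c,P,S,u$. Take derivatives along zero-sum directions $\dot\nu$ of unit $\ell^1$ norm. Let $|\varphi|_1$ be the largest absolute first derivative on the simplex. Let $|\varphi|_2$ be the largest absolute second derivative on the inner simplex $\{\min\nu\ge\varepsilon^3/2\}$.

For smooth $\varphi$ that vanishes somewhere, we show
$$\|\mathcal L1-1\|_\infty+|\mathcal L1|_1\le C/K,\qquad|\mathcal L1|_2\le C, \tag{8}$$
$$|\mathcal L\varphi|_1\le(\tau+CK^{-1/2})|\varphi|_1+CK^{-1}|\varphi|_2,\qquad|\mathcal L\varphi|_2\le CK^{1/2}|\varphi|_1. \tag{9}$$

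A superscript $-$ denotes a quantity computed with the first free particle removed from the sums. For a symmetric function $H$ of the free particles, $\sum_\zeta\dot\mu(\zeta)=0$ gives
$$\partial_{\dot\nu}\,\mathbb EH=(K-1)\sum_\zeta\dot\mu(\zeta)\,\mathbb E[H-H^-\mid\zeta^1=\zeta]. \tag{10}$$

Take $H=K/S$, so that $\mathcal L1=\mathbb EH/c$. Taylor's theorem gives $\mathbb EH=c+O(1/K)$. By (10) and $\mu(u)=1/c$, its derivative is $-c^2\dot\mu(u)+O(1/K)=\dot c+O(1/K)$. Its second derivative is bounded, by (10) applied twice, since one-particle differences of $H$ are $O(K^{-1})$ and two-particle mixed differences are $O(K^{-2})$. This proves (8).

To prove (9) at a point $\nu$, subtract the constant $\varphi(\nu P)$ from $\varphi$. This constant has size at most $2|\varphi|_1$, so by (8) its contribution fits within (9). Now $\varphi(\nu_t)$ and $\varphi(\nu_t^-)$ have $L^2$ norm $O(K^{-1/2}|\varphi|_1)$.

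If $\nu$ is in the inner simplex, $\mu$ is bounded below. The first two derivatives of the likelihood ratio of the $K-1$ free draws then have $L^2$ norm $O(K)$. Cauchy–Schwarz gives the second bound in (9).

For the first bound, take $H=(K/S)\varphi(\nu_t)$, so that $\mathcal L\varphi=\mathbb EH/c$. Differentiating $1/c$ contributes $O(K^{-1/2}|\varphi|_1)$. Given $\zeta^1=\zeta$, we have
$$\nu_t-\nu_t^-=\frac{u(\zeta)}S(\mathbf e_z-\nu_t^-).$$
Since $\nu P\ge\varepsilon^3$, Chebyshev's inequality puts this segment in the inner simplex except with probability $O(1/K)$. On the exceptional event, $|H-H^-|\le C|\varphi|_1/K$. Off it, we use Taylor's theorem. Together these give
$$\mathbb E[H-H^-\mid\zeta]=\frac{c^2u(\zeta)}K\,\mathbb E\nabla\varphi(\nu_t^-)\cdot(\mathbf e_z-\nu P)+O\big(K^{-3/2}|\varphi|_1+K^{-2}|\varphi|_2\big).$$
Differentiating $c\,\mu u=\nu\otimes P$ shows that
$$\sum_\zeta c\,\dot\mu(\zeta)u(\zeta)(\mathbf e_z-\nu P)=\dot\nu P.$$
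Substitute into (10), divide by $c$, and use $\|\dot\nu P\|_1\le\tau$. This proves (9).

**Step 3: the future depends weakly on the population.** Let $W_t(\nu)=\mathbb E[\prod_{s>t}Y_s^{-1}\mid\nu_t=\nu]$. Write $W_t\propto1+\varphi_t$, with $\varphi_t=0$ at the uniform distribution. Then $\varphi_T=0$ and
$$1+\varphi_{t-1}=\frac{\mathcal L1+\mathcal L\varphi_t}{1+O(K^{-1}+|\varphi_t|_1)},$$
where the denominator does not depend on $\nu$. If $|\varphi_t|_1\le L/K$ and $|\varphi_t|_2\le M$, then (8) and (9) give, as $K\to\infty$,
$$|\varphi_{t-1}|_2\le C+o(1),\qquad K|\varphi_{t-1}|_1\le C+\tau L+CM+o(1).$$
Choose $M$, then $L$, then $K$ large. The induction closes, so $|\varphi_t|_1\le L/K$ for all $t$.

**Step 4: changing one state.** Let $\mathbb E^*$ denote the law tilted by $\prod_tY_t^{-1}/R$. By Step 3 and (8), its conditional density at step $t$ is
$$Y_t^{-1}W_t(\nu_t)/W_{t-1}(\nu_{t-1})=Y_t^{-1}\big(1+O(1/K)\big).$$
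Taylor expansion at $\mu$ now gives
$$\mathbb E^*[\nu_t\mid\text{past}]=\nu_{t-1}P_t+O(1/K),\qquad\mathbb E^*[K/S_t\mid\text{past}]=c_t(\nu_{t-1})+O(1/K).$$
By contraction, $\mathbb E^*\nu_{t-1}$ is within $O(1/K)$ of the posterior marginal of $x_{t-1}$. The linear function $c_t$ equals $1$ at that marginal. Hence $\mathbb E^*[K/S_t]=1+O(1/K)$.

Replace the frozen pair $\zeta$ at time $t$ by $\tilde\zeta$, keeping the free particles up to that time. This moves $\nu_t$ by $O(1/K)$, so
$$\frac{\tilde R}R=\mathbb E^*\Big[\frac{S_t}{\tilde S_t}\,\frac{W_t(\tilde\nu_t)}{W_t(\nu_t)}\Big]=1-\frac{u_t(\tilde\zeta)-u_t(\zeta)}K+O(K^{-2}).$$
Changing one state of a path changes at most two pairs. The first-order terms cancel because $U$ is constant. Thus $F=\log R$ changes by at most $C/K^2$.

**Step 5: concentration.** We use the standard argument for contracting Markov chains (cf. Marton, 1996). Two copies of $\pi$ with different states at time $t$ can be coupled to differ at time $t+j$ with probability at most $\tau^j$. So the Doob martingale of $F$ has increments $O(K^{-2})$. Hoeffding's lemma gives
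$$\log\mathbb E_\pi e^{s(F-\mathbb E_\pi F)}\le s^2v/2,\qquad v=CT/K^4.$$
Put $J=\mathbb E_rF-\mathbb E_\pi F=\mathrm{KL}(r\|\pi)+\mathrm{KL}(\pi\|r)$. The Donsker–Varadhan inequality at $s=2$ gives $2J\le\mathrm{KL}(r\|\pi)+2v\le J+2v$. So $J\le2v$. ∎

## B Proofs for Lower Bounds

Let $\mathrm{BC}=\sum_x\sqrt{r(x)\pi(x)}$. For a fixed positive $\pi$, as $r\to\pi$,
$$\mathrm{KL}(r\|\pi)\sim\tfrac12\mathrm{Var}_\pi(\log R)\sim4(1-\mathrm{BC}). \tag{11}$$

We use one family of examples. Put $\lambda=\frac12$ and $n=m+2$, and let $0<\gamma\le\frac12$. The **block** $\mathcal M(m,\gamma)$ has $n+1$ steps, with states and observations in $\{\pm1\}$:

- The state $x_1$ is uniform, and $f_t(x'\mid x)=(1+\lambda xx')/2$ for $t\ge2$.
- Observations before time $n$ are uniform and independent of the states.
- At times $n$ and $n+1$, $g_t(y\mid x)=(1+\gamma xy)/2$.

By symmetry we take $y_n=1$. We multiply all likelihoods by $2$, which changes neither $r$ nor $\pi$, and write $b=\lambda\gamma y_{n+1}$.

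### B.1 Proof of Claim 3

If $q(x)=0$ for some path, then $r(x)=0$ and $\mathbb E\hat Z\le Z(1-\pi(x))$. So either hypothesis forces $q>0$ for large $K$.

Under the hypothesis on the gap, consider the ordinary run. Under the hypothesis on TV, freeze a path $x$ that takes a most likely state under $q_t$ at each step. Since $|\mathcal X_t|\le1/\varepsilon$, this path has $u_t(x)\le\varepsilon^{-2}$. Jensen's inequality gives $\mathbb E_x\log(Z/\hat Z)\le\log R(x)\le C/K$.

In both cases, (6) gives $-\sum_t\mathbb E\log Y_t\le C/K$, and $\mathbb E[Y_t\mid\text{past}]\le1+C/K$. Since $y-1-\log y\ge(\sqrt y-1)^2$, we get $\mathbb E(\sqrt{Y_t}-1)^2\le C/K$. By Cauchy–Schwarz,
$$\mathbb E|Y_t-1|\le CK^{-1/2}. \tag{12}$$

Suppose inductively that $q_1,\dots,q_{t-1}$ are bounded below. By the law of large numbers, with probability at least $\frac12$ every prefix of length $t-1$ has total resampling weight at least some $c>0$. Condition on such a past, and let $p=\min q_t$ be attained at the prefix $\zeta$ of length $t$.

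Each free particle contributes $\xi/K$ to $Y_t$, where $\xi=u_t/\mu_t(u_t)$ has mean one. Moreover,
$$0\le\xi\le C/p,\qquad\xi(\zeta)\ge c/p,\qquad cp\le\mu_t(\zeta)\le p.$$

If $Kp\le\frac12$, then with probability at least $\frac12$ no free particle equals $\zeta$. Given this event, $Y_t$ has mean at most $1-c'$ for a constant $c'>0$. This contradicts (12) for large $K$.

So $Kp>\frac12$. If $p$ is below a small constant, the conditional variance $v$ of $Y_t$ has order $1/(Kp)$. Its fourth central moment is at most $3v^2+Cv/(Kp)^2\le C'v^2$. Hölder's inequality then gives $\mathbb E|Y_t-1|\ge c''(Kp)^{-1/2}$. By (12), $p$ is bounded below. ∎

### B.2 Proof of Theorem 2

Let $d$ be the minimum in the statement.

*Lower bound.* By Theorem 1 it suffices to consider $q\in\mathcal Q_m$ with $\mathrm{KL}(r\|\pi)=O(K^{-4})$. Pinsker's inequality gives $R=1+O(K^{-2})$, so Claim 3 lets us apply (3). It follows that $U$ is constant up to $O(\kappa)$, and so is $U^2$. By compactness and Claim 2, $q\to q^*$. Therefore
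$$\log R=c'-(\kappa U+\kappa^2a)-\kappa^2B^*+o(\kappa^2).$$
The bracket lies in $\mathcal A_m$. Hence $\mathrm{Var}_\pi(\log R)\ge\kappa^4(d-o(1))$, and (11) applies.

*Upper bound.* Given $a'=\sum_ta'_t\in\mathcal A_m$, repeat Definition 1 with positive denominators
$$V^\kappa_{t-1}(x_{t-m:t-1})-V^\kappa_t(x_{t-m+1:t})+\kappa a'_t(x_{t-m:t}).$$
The roots are again unique and are continuous in $\kappa$. The resulting proposal lies in $\mathcal Q_m$, tends to $q^*$, and has $U=V_0^\kappa+\kappa a'$. By (3),
$$\log R=c'-\kappa^2(B^*+a^*+a')+o(\kappa^2),$$
where $a^*\in\mathcal A_m$ is $a$ evaluated at $q^*$. Choose $a'$ so that the bracket has variance $d$.

*Positivity.* Put $n=T-1\ge m+2$. Let $\Delta_t$ be the difference between two fixed values of $x_t$. Then $\Delta_1\Delta_n$ annihilates $\mathcal A_m$.

The only terms of $B^*$ involving both $x_1$ and $x_n$ have $s\in\{1,2\}$ and $t\in\{n,n+1\}$. Since $u_{n+1}=h_n(x_n)$ and $u_n=V_{n-1}(x_{n-1})-h_n(x_n)$,
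$$\Delta_1\Delta_nB^*=(\Delta_nh_n)\;\Delta_1\sum_{s=1}^2(u_{s,n}-u_{s,n-1}). \tag{13}$$

In the block of length $T$, we have $h_n=(1+bx_n)/(1+b\gamma)$ and $u_{s,n}-u_{s,n-1}=\gamma\lambda^{n-s}x_sG_s$. Also $G_s=1+O(\gamma)$, because $q^*$ is smooth in $\gamma$ and equals $f$ at $\gamma=0$. So (13) equals $4b\gamma\lambda^{n-1}+O(\gamma^3)$, which is nonzero for all small $\gamma>0$. Splitting states into identical copies gives such an example on any larger state spaces.

By the implicit function theorem, (13) is real analytic on the connected set of positive parameters. It is not identically zero, so it is nonzero almost everywhere. Wherever it is nonzero, $d>0$. ∎

### B.3 Bounded Numbers of Particles

**Claim 4.** *Fix $m\ge1$ and $K\ge2$. For all small $\gamma>0$, the block $\mathcal M(m,\gamma)$ has $\sup_{q\in\mathcal Q_m}\mathrm{BC}<1$.*

*Proof.* Keeping only the frozen weights in (2) gives $r(x)\le K^{n+1}q(x)$. So proposals with $r$ near $\pi$ lie in a compact set of positive proposals, uniformly in $\gamma$. By continuity, it suffices to exclude a sequence $\gamma\to0$ of blocks with proposals $q\in\mathcal Q_m$ for which $R\equiv1$. We may assume that these proposals converge.

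Suppose that $R$ is constant and that all weights after time $t$ are constant. For fixed $x_{1:t-1}$, (2) is then a strictly decreasing function of $w_t(x_{1:t})$. So $w_t$ cannot depend on $x_t$, and $w_t=\sum_{x_t}f_tg_t$. At the last step this gives $w_{n+1}=1+bx_n$. Applied backwards in the limiting model $\gamma=0$, it gives $q\to f$.

Write $w_n=1+\omega(x_{1:n})$ and $\sigma=\|\omega\|_\infty+\gamma$, so $\sigma\to0$. Normalization gives
$$\sum_{x_n}q_n\,\omega=\lambda\gamma x_{n-1}. \tag{14}$$
Put $\delta=1/K$, $\theta=1-\delta$ and $\mu=\mu_n$. Let $\Psi(\mu,x)$ be the mean of $1/(\eta_n(w_n)\eta_{n+1}(w_{n+1}))$ given the run up to time $n-1$.

Let $s$ denote a particle's state at time $n$, and set
$$A=\eta_n(\omega),\qquad D=\eta_n(s),\qquad H=b(\delta x_n+\theta D).$$
A resampled state has mean $D+\eta_n(\omega s)-AD+O(\sigma^2)$. Averaging over the last resampling shows that $\Psi$ is the mean of
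$$1-(A+H)+A^2+AH+H^2+b\theta\big(AD-\eta_n(\omega s)\big)+b^2\theta\delta(1-D^2)+O(\sigma^3).$$
We have $\mathbb EA=\delta\omega(x)+\theta\mu(\omega)$ and $\mathbb ED=\delta x_n+\theta\mu(s)$. The covariances of $A$ and $D$ do not involve the frozen particle at time $n$. Taking logarithms and collecting terms gives
$$\log\Psi=\alpha(\mu)+\beta(\omega(x),x_n)+\delta\theta\Big[(\omega(x)+b\theta x_n)\,\mu(\omega+b\theta s)+b^2\theta(\theta-\delta)\,x_n\,\mu(s)\Big]+O(\sigma^3), \tag{15}$$
where $\beta(\omega,x_n)=-\delta\big(\omega+b(1+\theta)x_n\big)+O(\sigma^2)$.

Let $x^\pm$ be paths that agree before time $n$ and have $x_n=\pm1$. Then
$$1=R(x^+)/R(x^-)=\mathbb E^*\big[\Psi(\mu,x^+)/\Psi(\mu,x^-)\big], \tag{16}$$
where $\mathbb E^*$ is $\mathbb E_{x^-}$ tilted by $Z/\hat Z$. At first order, (15) and (16) give $\Delta_n\omega=-2b(1+\theta)+O(\sigma^2)$. With (14), this implies $\sigma=O(\gamma)$.

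Let $v$ be the weighted mean state at time $n-1$. Then $\mu(\omega)=\lambda\gamma v$ and $\mu(s)=\lambda v+o(1)$. Substituting into (15) and (16),
$$0=\Delta_n\beta-2\delta\theta\lambda\,b(\gamma+2b\theta\delta)\,\mathbb E^*v+o(\gamma^2).$$
The coefficient of $\mathbb E^*v$ has exact order $\gamma^2$, since $|2b\theta\delta|\le\gamma/4$. The term $\Delta_n\beta$ depends only on $x_{n-m:n-1}$, which excludes $x_1$. So flipping $x_1$ changes $\mathbb E^*v$ by $o(1)$.

In the limit, however, all weights equal one and the tilt disappears. The expected mean state then satisfies $v_1=\delta x_1$ and $v_t=\delta x_t+\theta\lambda v_{t-1}$. Flipping $x_1$ changes $v_{n-1}$ by $2\delta(\theta\lambda)^{n-2}\ne0$, a contradiction. ∎

### B.4 Proof of Theorem 3

For all $m,j\ge1$, pad $\mathcal M(m,2^{-j})$ on each side with $m$ steps that have one state and a uniform observation. List these padded blocks as $\mathcal D_1,\mathcal D_2,\dots$, so that $\mathcal D_i$ has $m\le i$ and hence length at most $3i+3$.

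Concatenate blocks, placing $\mathcal D_i$ in position $k$ when $2^{i-1}$ is the largest power of two dividing $k$. The resulting model is $\frac14$-regular. The first $N$ positions have total length $O(N)$ and contain at least $\lfloor N/2^i\rfloor$ copies of $\mathcal D_i$. So each $\mathcal D_i$ has $\Omega(T)$ complete copies in the first $T$ steps, once $T$ is large.

Suppose that the proposals and weights after time $t$ do not depend on $x_{1:t}$. Then the new states and parent choices after time $t$, apart from the parents chosen at time $t+1$, are independent of the earlier run and of those parents. The output's ancestor at time $t$ is therefore an independent draw from the weights at time $t$. So $r$ is the product of the output laws of the two segments, and $\mathrm{ELBO}_{\rm SMC}$ is the sum of their bounds.

For $q\in\mathcal Q_m$, the padding gives such a cut at both ends of every copy of $\mathcal M(m,2^{-j})$. The posterior factorizes at the same cuts, so $\mathrm{BC}$ is a product over segments.

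Fix $m$. By B.2, some $\gamma=2^{-j}$ gives $d>0$ for both signs of $b$. By Theorem 2 and (11), this block has $\mathrm{BC}\le1-c/K^4$ for every $q\in\mathcal Q_m$ and all $K\ge K_0$. For each of the finitely many $2\le K<K_0$, Claim 4 supplies another block with the same bound, after decreasing $c$. Multiplying over the copies,
$$\mathrm{BC}\le e^{-c_mT/K^4}.$$
Finally, $\mathrm{TV}\ge1-\mathrm{BC}$ and $\mathrm{KL}(r\|\pi)\ge-2\log\mathrm{BC}$. ∎

## C Proofs for Implications for Proposal Learning

*Proof of Theorem 4.* From the definition of $u_t$,
$$\mathbb E_\pi U=\sum_t\mathbb E_\pi\Big[h_{t-1}\big(1+\chi^2(P_t\|q_t)\big)\Big]. \tag{17}$$
This has the unique minimizer $q=P$.

*Part 1.* The maximizer of $\mathrm{ELBO}_{\rm IS}$ is $P$. A maximizer of $\mathrm{ELBO}_{\rm SMC}$ has gap at most $\mathrm{gap}_K(P)=O(1/K)$. By Claim 3, (4) and (17), it converges to $P$. At $P$ we have $U=\sum_th_{t-1}$, so (3) and (11) give the limit.

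As $\pi$ has full support, $\sum_th_t(x_t)$ has variance zero only if each $h_t$ is constant. That constant is one, because $\mathbb E_{\pi_t}h_t=1$.

*Part 2.* Pinsker's inequality and Claim 3 let us apply (3), which shows that $U$ is constant up to $o(1)$. Claim 2 gives $q\to q^*$, and (4) gives the limit of the gap. If some $h_t\not\equiv1$, then $U$ is not constant at $P$. So $q^*\ne P$, and (17) gives the strict inequality.

*Part 3.* By the decomposition in B.4, a trained proposal is trained on every complete copy of $\mathcal M(m,\frac12)$. This block has nonconstant $h_n$. By part 1 and (11), all its trained proposals satisfy $\mathrm{BC}\le1-c/K^2$ for $K\ge K_1$. Multiplying over the copies proves the bounds for these $K$. For $2\le K<K_1$, they follow from Theorem 3 after decreasing $c_m$. ∎
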